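# CLIQUE FACETS OF THE EQUITABLE COLORING POLYTOPE: CHARACTERIZATION, LIFTING AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Keywords:** equitable graph coloring, facet-defining inequalities, lifting, parallel access to NP.

**Abstract.** We study the polytope of equitable colorings of a graph in which the color classes are listed by nonincreasing size. Méndez-Díaz, Nasini and Severín stated sufficient conditions for a clique inequality to define a facet of this polytope.

For every clique with at least two vertices and every color, we determine the exact dimension of the corresponding face. This gives necessary and sufficient conditions, and shows that the earlier conditions must be amended in two boundary cases. We prove that recognizing facet-defining clique inequalities is $\Theta_2^p$-complete, even for an edge and the first color.

We also go beyond cliques. For a graph with $n$ vertices and maximum degree $\Delta$, every facet of the stable set polytope other than a variable bound lifts to a facet for color $j$, provided that $n\ge r(\max\{j,\Delta+3\}+1)+j$, where $r$ is the stability number of its support. For colors $j\ge\Delta+2$ we characterize the facet-defining rank inequalities on sets of $2$ to $n-2$ vertices.

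## 1 Introduction

Distributing tasks among shifts of nearly equal load, while keeping incompatible tasks apart, leads to the *equitable coloring problem* (Meyer, 1973). It asks for a partition of the vertices of a graph into as few stable sets as possible, with sizes differing by at most one.

Throughout, $G=(V,E)$ is a simple graph with $n\ge3$ vertices and maximum degree $\Delta$, and $N=\{1,\dots,n\}$ is the set of colors. A *$k$-eqcol* is a partition of $V$ into nonempty stable sets $C_1,\dots,C_k$ such that
$$|C_1|\ge\dots\ge|C_k|\ge|C_1|-1.$$
We put $C_j=\varnothing$ for $j>k$. Let $\mathscr A$ be the set of $k\in N$ for which a $k$-eqcol exists. This set need not be an interval, but it contains every $k\in N$ with $k>\Delta$ (Hajnal and Szemerédi, 1970).

Méndez-Díaz, Nasini and Severín (2008) adapted the coloring model of Méndez-Díaz and Zabala (2006) to this problem. The binary variable $x_{vj}$ records that $v\in C_j$, and $w_j$ records that $C_j\neq\varnothing$. These variables satisfy
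$$\sum_{j\in N}x_{vj}=1\qquad (v\in V),\tag{1}$$
$$x_{uj}+x_{vj}\le w_j\qquad(uv\in E,\ j\in N).\tag{2}$$
The model also has the constraints $w_{j+1}\le w_j$, the constraints $x_{vj}\le w_j$ for isolated vertices $v$, and the equity constraints recalled in Section 2. The *equitable coloring polytope* $\mathcal{ECP}$ is the convex hull of the vectors of all eqcols. They showed that its dimension is $n^2-2n+|\mathscr A|$.

Their main result concerns the *clique inequality*
$$\sum_{v\in Q}x_{vj}\le w_j,\tag{3}$$
whose face we denote by $\mathcal F_{Q,j}$. Let $Q$ be a maximal clique with $|Q|\ge2$, let $j\le\lfloor n/2\rfloor$, and put $p_k=n\bmod k$. Their Proposition 9 states that $\mathcal F_{Q,j}$ is a facet under two conditions:

- **(C1)** for each $k\in\mathscr A$ with $|Q|\le p_k<j\le k$ or $j\le p_k<k-|Q|$, some $k$-eqcol has $C_j\cap Q\ne\varnothing$;
- **(C2)** $\mathscr A$ meets $\{\lceil n/2\rceil,\dots,n-j\}$.

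Their Corollary 10 bounds the codimension of $\mathcal F_{Q,j}$ by $n+|\mathscr A|-|Q|-1$.

The closest later work is by the same authors (Méndez-Díaz et al., 2011, 2014), who dropped the ordering of the classes by size. In the resulting larger polytope, under mild assumptions on $G$, all maximal cliques with $|Q|\ge2$ give facets for $j\le n-1$. They also gave sufficient facet conditions for rank inequalities of stability number two and for several other families. The polytope $\mathcal{ECP}$ is a face of that polytope: for each number of colors, the ordered colorings are those minimizing $\sum_j j|C_j|$. A facet need not restrict to a facet of a face, so those results do not decide the question for $\mathcal{ECP}$.

We settle this question and extend the answer in two directions.

- Theorems 6 and 7 give the exact dimension of $\mathcal F_{Q,j}$ for $|Q|\ge2$, and hence characterize the facets. Two examples show that (C1) and (C2), as stated, are not sufficient.
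- Theorems 10 and 11 pass from cliques to rank inequalities of any stability number and to arbitrary nontrivial facets of the stable set polytope. They assume explicit lower bounds on $n$, but no existence of particular colorings.
- Theorem 12 shows that recognizing clique facets is $\Theta_2^p$-complete. For comparison, facet recognition is $D^p$-complete for the clique, traveling salesman and knapsack polytopes (Papadimitriou and Yannakakis, 1984; Papadimitriou and Wolfe, 1988; Chen and Zhu, 2022), and $D^p\subseteq\Theta_2^p$.

We treat $\mathcal{ECP}$ as the convex hull of a disjunction over the number of colors. This viewpoint, and the choice of an optimal right-hand side for each term, are standard (Vielma, 2017; Qu and Lee, 2024). The lifting of the variables of one vertex in Theorem 11 follows Padberg (1973) and the subneighborhood inequalities of Méndez-Díaz et al. (2014).

## 2 Color classes under equity constraints

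In a $k$-eqcol, the size of $C_j$ is
$$t_k^j=\left\lceil\frac{n-j+1}{k}\right\rceil\ \text{ if } j\le k,\qquad t_k^j=0\ \text{ if } j>k.$$
Put $w_{n+1}=0$ and $z_k=w_k-w_{k+1}$, so that $z_k$ indicates that exactly $k$ colors are used. Sums over $k$ range over $\mathscr A$ unless stated otherwise. On $\mathcal{ECP}$ we have $\sum_kz_k=1$ and $w_j=\sum_{k\ge j}z_k$, and the equity constraints read
$$\sum_{v\in V}x_{vj}=\sum_k t_k^jz_k\qquad(j\in N).\tag{4}$$

For $k\geq j$, the size $t_k^j$ is nonincreasing in $k$ and ends at $t_n^j=1$. It may skip values, but only while it is large.

**Lemma 1.** *Let $j\le k<n$ and $t=t_k^j$.*

*(a) If $t_{k+1}^j\le t-2$, then $t\ge k+3$.*

*(b) If $t_{k+1}^j=t$, then $t\le k$.*

*Proof.* In (a) we have $(t-1)k<n-j+1\le(t-2)(k+1)$. In (b) we have $(t-1)(k+1)<n-j+1\le tk$. Comparing the outer terms gives both claims. ∎

When there are enough colors, one class can be prescribed.

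**Lemma 2.** *Let $\max\{j,\Delta+2\}\le k\le n$.*

*(a) Every stable set of size at most $t_k^j$ extends to one of size $t_k^j$.*

*(b) Every stable set $I$ of size $t_k^j$ is the class $C_j$ of a $k$-eqcol.*

*(c) If also $k\ge\Delta+3$, $u\notin I$, $i\le k$ and $i\ne j$, then the eqcol in (b) can be chosen with $u\in C_i$.*

*Proof.* Put $t=t_k^j$. The closed neighborhoods of fewer than $t$ vertices cover at most $(t-1)(\Delta+1)\le(t-1)k<n$ vertices. This gives (a).

The graph $G-I$ has at least $k-1$ vertices and maximum degree at most $k-2$. By the Hajnal–Szemerédi theorem it has a $(k-1)$-eqcol. The class sizes must be the numbers $t_k^i$ with $i\le k$ and $i\ne j$, since these sum to $n-t$ and differ by at most one. This gives (b).

For (c), apply (a) and (b) to the stable set $\{u\}$ of $G-I$, with $k-1\ge\Delta+2$ colors and the color corresponding to $i$. ∎

For a stable set $J$, let $U(J)$ be the set of vertices outside $J$ that have no neighbor in $J$.

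**Lemma 3.** *Let $\max\{j,\Delta+2\}\le h\le n$, and let $J$ be a stable set with $1\le|J|<t_h^j$. Let $k\geq h$ be the largest integer with $t_k^j>|J|$. For any $v,v'\in U(J)$ there is a set $D\subseteq U(J)\setminus\{v,v'\}$ such that $J\cup D\cup\{v\}$ and $J\cup D\cup\{v'\}$ are stable sets of size $t_k^j$.*

*Proof.* Put $t=t_k^j$ and note that $k<n$. If $t=|J|+1$, take $D=\varnothing$.

Otherwise $t_{k+1}^j\le|J|\le t-2$, so $t\ge k+3$ by Lemma 1(a). Hence
$$n>(t-1)k\ge(t-1)(\Delta+2)\ge t(\Delta+1).$$
Choose the $t-|J|-1$ vertices of $D$ one at a time, outside the closed neighborhoods of $v$, $v'$, the vertices of $J$ and the vertices already chosen. Each choice has to avoid at most $t$ closed neighborhoods, so it can be made. ∎

## 3 The equitable coloring polytope

We identify eqcols with their vectors and write $c(I)=\sum_{v\in I}c_v$. The codimension $\operatorname{codim}\mathcal F=\dim\mathcal{ECP}-\dim\mathcal F$ of a nonempty face equals the dimension of the space of affine functions on $\mathcal{ECP}$ that vanish on $\mathcal F$.

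The $n$-eqcols are all the bijections from $V$ to $N$. They already restrict these functions severely.

**Lemma 4.** *Let $\mathcal F$ be a face and $j\in N$. Let $T$ be the set of vertices $v$ such that $\mathcal F$ contains every $n$-eqcol with $C_j=\{v\}$, and suppose that $u\in T$.*

*(a) Every affine function on $\mathcal{ECP}$ that vanishes on $\mathcal F$ can be written as*
$$f=\sum_{v\in V}c_vx_{vj}+\sum_{i\ne j}d_ix_{ui}-\sum_ke_kz_k.\tag{5}$$

*(b) If $|T|\ge2$, then*
$$\operatorname{codim}\mathcal F=\mu+\dim L.$$
*Here $\mu$ is the number of $k\in\mathscr A$ such that $\mathcal F$ contains no $k$-eqcol. The space $L$ consists of the vectors $c\in\mathbb R^V$ that vanish on $T$ and for which, for each $k$, the value $c(C_j)$ is the same on all $k$-eqcols of $\mathcal F$.*

*Proof.* Write $f=\sum_{v,i}M_{vi}x_{vi}-\sum_ke_kz_k$. Exchanging the colors of two vertices in an $n$-eqcol with $C_j=\{u\}$ gives
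$$M_{vi}+M_{v'i'}=M_{vi'}+M_{v'i}\qquad(v,v'\ne u,\ \ i,i'\ne j).$$
Thus $M_{vi}=\sigma_v+\tau_i$ for $v\ne u$ and $i\ne j$, with suitable $\sigma$ and $\tau$. Subtracting multiples of (1) and (4) removes these coefficients and proves (a).

For (b), take $u'\in T\setminus\{u\}$ and $v\notin\{u,u'\}$. Exchanging the colors of $u$ and $v$ in $n$-eqcols with $C_j=\{u'\}$ shows that all the $d_i$ are equal. Using (1) for $u$ and then (4) for $j$, we can arrange that $d=0$ and $c_u=0$.

This expression is unique. Indeed, if it vanishes on all eqcols, the $n$-eqcols force $c$ to be constant, so $c=0$ and then $e=0$.

Such an expression vanishes on $\mathcal F$ exactly when $c(C_j)=e_k$ for every $k$ and every $k$-eqcol of $\mathcal F$. This forces $c\in L$. Each $c\in L$ determines $e_k$ when $\mathcal F$ contains a $k$-eqcol, and leaves the other $\mu$ coefficients free. ∎

### 3.1 Clique inequalities

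Let $\nu$ be the size of a maximum matching of the complement $\overline G$. Let $H_j$ be the graph on $V$ formed by the edges of $\overline G$ that belong to some matching with $j$ edges.

**Lemma 5.** *If some eqcol has two distinct vertices $u,v\in C_j$, then $uv$ is an edge of $H_j$. If $uv$ is an edge of $H_j$, then some $(n-j)$-eqcol has $C_j=\{u,v\}$. Moreover, $H_j=\overline G$ for $j<\nu$, and $H_j$ has no edges for $j>\nu$.*

*Proof.* If $u,v\in C_j$, each of $C_1,\dots,C_{j-1}$ has at least two vertices. One pair from each, together with $uv$, is a matching of $\overline G$ with $j$ edges. Conversely, such a matching gives an $(n-j)$-eqcol whose first $j$ classes are its edges, in any order.

Let $j<\nu$ and $uv\in E(\overline G)$. From a matching with $j+1$ edges, delete two edges, including all those that meet $u$ or $v$, and add $uv$. Thus $uv$ is an edge of $H_j$. The claim for $j>\nu$ is immediate. ∎

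Call a stable set $Q$ of $H_j$ a *$j$-clique*. Every clique of $G$ is a $j$-clique, and by Lemma 5 inequality (3) is valid for every $j$-clique. Define
$$R=\{v\in V: v\text{ has a neighbor in }Q\text{ in }H_j\},\qquad Z=V\setminus(Q\cup R),$$
$$B=\{k\in\mathscr A: k\ge j\text{ and no $k$-eqcol has }C_j\cap Q\ne\varnothing\}.$$

**Theorem 6.** *Let $j\in N$ and let $Q$ be a $j$-clique with $|Q|\ge2$. Then*
$$\operatorname{codim}\mathcal F_{Q,j}=|B|+|Z|+\begin{cases}1&\text{if }R\ne\varnothing,\\0&\text{if }R=\varnothing.\end{cases}$$
*If $j\le\nu$ and $Q$ is a maximal $j$-clique, then the following inequality defines a facet of $\mathcal{ECP}$:*
$$\sum_{v\in Q}x_{vj}\le w_j-\sum_{k\in B}z_k.\tag{6}$$

*Proof.* A $k$-eqcol lies on $\mathcal F_{Q,j}$ exactly when $k<j$ or $C_j$ meets $Q$. So Lemma 4(b) applies with $T=Q$ and $\mu=|B|$.

Let $c\in L$. For each $v\in R$, Lemma 5 gives an $(n-j)$-eqcol with $C_j=\{q,v\}$ for some $q\in Q$. Since $c_q=0$, the vector $c$ is constant on $R$.

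Conversely, let $c$ be zero on $Q$, equal to $\lambda$ on $R$, and arbitrary on $Z$. In a $k$-eqcol of the face with $k\ge j$, the class $C_j$ has one vertex in $Q$, and by Lemma 5 its other vertices lie in $R$. Thus $c(C_j)=(t_k^j-1)\lambda$. For $k<j$ we have $c(C_j)=0$. Hence $c\in L$, and the formula follows.

Inequality (6) is valid by the definition of $B$. Its face contains $\mathcal F_{Q,j}$ and all $k$-eqcols with $k\in B$, so for this face $\mu=0$. Under the stated assumptions, $R=V\setminus Q\neq\varnothing$, so its space $L$ has dimension at most one. The face is proper, since it omits the $n$-eqcols with $C_j\cap Q=\varnothing$. ∎

For maximal cliques of $G$ the formula takes a simpler form.

**Theorem 7.** *Let $G\ne K_n$, let $Q$ be a maximal clique of $G$ with $|Q|\ge2$, and let $j\in N$. Then*
$$\operatorname{codim}\mathcal F_{Q,j}=\begin{cases}1+|B|&\text{if }j<\nu,\\ 1+|B|+|Z|&\text{if }j=\nu,\\ n-|Q|+|B|&\text{if }j>\nu.\end{cases}$$
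*Consequently, (3) defines a facet if and only if $B=\varnothing$ and one of the following holds:*

1. *$j<\nu$;*
2. *$j=\nu$, and each vertex outside $Q$ is matched to a vertex of $Q$ by some maximum matching of $\overline G$;*
3. *$j>\nu$ and $|Q|=n-1$.*

*Proof.* If $j<\nu$, then $H_j=\overline G$, and the maximality of $Q$ gives $R=V\setminus Q\ne\varnothing$. If $j>\nu$, then $R=\varnothing$.

For $j=\nu$ we must show that $R\neq\varnothing$, that is, that some maximum matching of $\overline G$ covers a vertex of $Q$. Take an edge $qv$ of $\overline G$ with $q\in Q$. A maximum matching that misses $q$ must cover $v$, and we can replace its edge at $v$ by $qv$.

Now apply Theorem 6. ∎

Only certain values of $k$ can belong to $B$.

**Proposition 8.** *Under the assumptions of Theorem 7, every $k\in B$ satisfies:*

*(a) $k\le\Delta+1$;*

*(b) $|Q|\le p_k<j\le k$ or $j\le p_k\le k-|Q|$;*

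*(c) $k<n/2$, provided that $j\le\nu$.*

*Proof.* Part (a) follows from Lemma 2 applied to one vertex of $Q$.

In a $k$-eqcol, $Q$ meets $|Q|$ different classes. Classes of equal size can be permuted, so none of these has size $t_k^j$. The number of classes of the other size is $p_k$ if $j>p_k$, and $k-p_k$ otherwise. This proves (b).

For (c), suppose that $k\ge n/2$. The $k$-eqcols then arise from the matchings of $\overline G$ with $n-k\le\nu$ edges. Take a maximum matching with an edge $qv$, where $q\in Q$. If $j\le n-k$, keep $n-k$ of its edges including $qv$, and let $C_j=\{q,v\}$. Otherwise $n-k<j\le\nu$. In that case keep $n-k$ of its edges other than $qv$, and let $C_j=\{q\}$. In both cases $k\notin B$. ∎

In particular, for $j<\nu$ the codimension is at most $1+|\mathscr A\cap[j,\Delta+1]|$. The bound in (a) is attained. Let $G$ be the disjoint union of two triangles and an edge $Q$, and let $j=3$. In every $3$-eqcol the class $C_3$ consists of one vertex of each triangle, so $\Delta+1=3\in B$.

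We now compare Theorem 7 with (C1) and (C2). Condition (C2) is equivalent to $j\le\nu$. Each of the following examples satisfies both conditions without giving a facet.

- Let $\overline G$ be the path $1,2,\dots,6$, with $Q=\{2,5\}$ and $j=\nu=3$. By Proposition 8(c), $B=\varnothing$, so (C1) holds. The only maximum matching is $\{12,34,56\}$. Hence $Z=\{3,4\}$ and the codimension is $3$.
- Let $\overline G$ consist of a $K_4$ on $\{q',v_1,v_2,v_3\}$ and two further edges $q's'$ and $qs$, so that $n=7$ and $\nu=3$. Take $Q=\{q,q'\}$ and $j=1$. Here $\mathscr A=\{3,\dots,7\}$, and every $3$-eqcol has $C_1=\{v_1,v_2,v_3\}$. Thus $B=\{3\}$ and the codimension is $2$. Condition (C1) does not examine $k=3$, because $p_3=3-|Q|$.

By Theorem 7 and Proposition 8(b), the earlier statement becomes true if $p_k<k-|Q|$ is replaced by $p_k\le k-|Q|$ in (C1), and $n-j$ by $n-j-1$ in (C2).

For $j<\nu$ we can also list all the facets that contain a clique face.

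**Corollary 9.** *Under the assumptions of Theorem 7, let $j<\nu$. The facets containing $\mathcal F_{Q,j}$ are exactly those defined by (6) and by $w_k\ge w_{k+1}$ for $k\in B$.*

*Proof.* Let $g$ be the slack of (6). The $1+|B|$ functions $g$ and $z_k$ ($k\in B$) are nonnegative on $\mathcal{ECP}$ and vanish on $\mathcal F_{Q,j}$. Each equals one at an eqcol where all the others vanish: use an $n$-eqcol with $C_j\cap Q=\varnothing$ for $g$, and any $k$-eqcol for $z_k$.

By Theorem 7, these functions form a basis of the affine functions vanishing on $\mathcal F_{Q,j}$. Evaluating at the same eqcols shows that the slack of any valid inequality tight on $\mathcal F_{Q,j}$ is a nonnegative combination of them. So no other facet contains $\mathcal F_{Q,j}$. Finally, a face of codimension $1+|B|$ lies in at least $1+|B|$ facets. ∎

### 3.2 Rank inequalities and stable set facets

Let $\alpha(S)$ denote the stability number of $G[S]$. Following Méndez-Díaz et al. (2014), we call $S$ *$r$-maximal* if $\alpha(S)=r$ and $\alpha(S\cup\{v\})>r$ for every $v\notin S$. The $1$-maximal sets are the maximal cliques.

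Fix $j\in N$, and let $\rho_k$ be the maximum of $|C_j\cap S|$ over all $k$-eqcols. The *rank inequality*
$$\sum_{v\in S}x_{vj}\le\sum_k\rho_kz_k\tag{7}$$
is valid, and it reduces to (6) when $S$ is a clique. By Lemma 2,
$$\rho_k=\min\{\alpha(S),t_k^j\}\qquad\text{for }k\ge\max\{j,\Delta+2\}.$$

**Theorem 10.** *Let $2\le|S|\le n-2$, $r=\alpha(S)$ and $h=\max\{j,\Delta+2\}$. If $S$ is $r$-maximal and $n\ge rh+j$, then (7) defines a facet of $\mathcal{ECP}$. If $j\ge\Delta+2$, both conditions are also necessary.*

*Proof.* Lemma 4(b) applies with $T=S$ and $\mu=0$. The incidence vector of $V\setminus S$ belongs to $L$. We must decide whether it spans $L$.

Assume the two conditions. The second says that $t_h^j>r$. Let $k\ge h$ be the largest integer with $t_k^j>r$, and let $c\in L$. Take a stable set $J\subseteq S$ of size $r$, and note that $U(J)\cap S=\varnothing$.

By Lemma 2, every stable superset of $J$ of size $t_k^j$ is the class $C_j$ of a $k$-eqcol on the face. Lemma 3 then shows that $c$ takes a single value $\lambda_J$ on $U(J)$. These eqcols have $c(C_j)=(t_k^j-r)\lambda_J$, so $\lambda_J$ does not depend on $J$. Since $S$ is $r$-maximal, every vertex outside $S$ lies in some $U(J)$. Hence $\dim L=1$.

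Now let $j\ge\Delta+2$. Every eqcol on the face satisfies $|C_j\cap S|=\min\{r,|C_j|\}$. If $n<rh+j$, then $|C_j|\le r$ always, so $C_j\subseteq S$ on the face. If $\alpha(S\cup\{v\})=r$ for some $v\notin S$, then $v\notin C_j$ on the face.

In either case, some $v\notin S$ never receives color $j$ on the face, and its unit vector belongs to $L$. As $|V\setminus S|\ge2$, we obtain $\dim L\ge2$. ∎

Any other valid right-hand side in the variables $w$ is obtained from that of (7) by increasing some $\rho_k$. This removes all $k$-eqcols from the face, so it cannot give a facet. For $j\ge\Delta+2$, Theorem 10 therefore lists all facet-defining inequalities whose $x$-part is $\sum_{v\in S}x_{vj}$ with $2\le|S|\le n-2$. Note that it does not require the inequality $y(S)\le r$ to define a facet of the stable set polytope.

We turn to general coefficients. Let $\sum_va_vy_v\le\beta$ define a facet of the stable set polytope of $G$, and suppose that its support $S$ has at least two vertices. That polytope is full-dimensional and down-monotone, so $a\ge0$ and $\beta>0$. Choose a vertex $u$ with the largest coefficient, and set
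$$b_k=\max\{a(C_j):\ (C_1,\dots,C_k)\text{ is a $k$-eqcol}\}\qquad(k\in\mathscr A),$$
$$g_i=\min\{b_k-a(C_j):\ k\in\mathscr A,\ (C_1,\dots,C_k)\text{ is a $k$-eqcol with }u\in C_i\}\qquad(i\ne j).$$
These definitions make the following inequality valid:
$$\sum_{v\in V}a_vx_{vj}+\sum_{i\ne j}g_ix_{ui}\le\sum_kb_kz_k.\tag{8}$$
If the largest coefficient is attained twice, the $n$-eqcols show that $g=0$.

**Theorem 11.** *In this setting, let $r=\alpha(S)$ and $h=\max\{j,\Delta+3\}$. If $n\ge r(h+1)+j$, then (8) defines a facet of $\mathcal{ECP}$.*

*Proof.* Let $\mathcal F$ be the face of (8). Call a $k$-eqcol *heavy* if $a(C_j)=b_k$. A heavy eqcol lies on $\mathcal F$, because either $u\in C_j$, or $u\in C_i$ with $g_i=0$. Since $b_n=a_u$, Lemma 4(a) applies with this vertex $u$.

*Step 1: there is $\ell>h$ with $t_h^j>t_\ell^j\ge r$.* The assumption on $n$ gives $t_{h+1}^j>r$. If $t_h^j>t_{h+1}^j$, take $\ell=h+1$. Otherwise $t_h^j\le h$ by Lemma 1(b). By Lemma 1(a), the sizes $t_k^j$ with $k\ge h$ then decrease to $1$ in steps of at most one, so one of them equals $r$.

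*Step 2: the variables of $u$.* Let $\mathcal J$ be the family of stable sets $J\subseteq S$ with $a(J)=\beta$. Each satisfies $1\le|J|\le r$ and $U(J)\cap S=\varnothing$. By Lemma 2, for $k\ge h$, every stable superset of $J$ of size $t_k^j$ is the class $C_j$ of a heavy $k$-eqcol.

Some $J\in\mathcal J$ avoids $u$, since otherwise the given facet would be $y_u\le1$. Extend it to a stable set of size $t_h^j$, which still avoids $u$. Lemma 2(c) gives heavy $h$-eqcols with this set as $C_j$ and with $u$ in any prescribed class $C_i$, where $i\le h$ and $i\ne j$. In particular, $g_i=0$ for these $i$.

Moreover, $|S|\le r(\Delta+1)<n$. An $n$-eqcol with $C_j\cap S=\varnothing$ and with $u$ in one of these classes does not lie on $\mathcal F$. So $\mathcal F$ is a proper face.

Let $f$, written as in (5), vanish on $\mathcal F$. The $h$-eqcols just constructed show that $d_i$ is the same for all $i\le h$ with $i\ne j$. Using (1) for $u$, we may assume that this value is zero. We claim that
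$$c(C_j)=e_k\quad\text{for every heavy $k$-eqcol.}\tag{9}$$
This is immediate if $u\in C_j$ or if $u$ has a color at most $h$. Otherwise $k>h$, and Lemma 2(c) lets us give $u$ a color at most $h$ without changing $C_j$ or $k$.

*Step 3: the variables of color $j$.* Let $J\in\mathcal J$. By Lemma 3 and (9), $c$ takes a single value $\lambda_J$ on $U(J)$. Extending $J$ to stable sets of sizes $t_h^j$ and $t_\ell^j$ gives
$$c(J)+(t_k^j-|J|)\lambda_J=e_k\qquad(k=h,\ell).$$
Hence $\lambda_J=(e_h-e_\ell)/(t_h^j-t_\ell^j)$ does not depend on $J$. Subtracting a multiple of (4) for color $j$, which preserves (9), we may assume that this value is zero.

Now let $I$ be any stable set with $a(I)=\beta$. Then $J=I\cap S$ belongs to $\mathcal J$ and $I\setminus J\subseteq U(J)$. Therefore $c(I)=c(J)=e_h$. Thus $c$ is constant on the given facet of the stable set polytope, and so $c=\theta a$ for some real $\theta$.

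By (9), $e_k=\theta b_k$ for every $k\in\mathscr A$. Finally, for $i\ne j$, an eqcol attaining the minimum that defines $g_i$ lies on $\mathcal F$. If it uses $k$ colors, then
$$d_i=e_k-c(C_j)=\theta\,(b_k-a(C_j))=\theta g_i.$$
So $f$ is a multiple of the slack of (8), and $\mathcal F$ is a facet. ∎

## 4 Computational complexity and conclusions

Apart from $B=\varnothing$, the conditions of Theorem 7 can be tested in polynomial time with a matching algorithm (Edmonds, 1965). By Proposition 8(a), this is the whole test when $j\ge\Delta+2$. We now show that in general the remaining condition is inherently hard.

The class $\Theta_2^p$ consists of the problems solvable in polynomial time with nonadaptive queries to an NP oracle. We use the following result: given graphs $G_1$ and $G_2$, deciding whether $\alpha(G_1)\le\alpha(G_2)$ is $\Theta_2^p$-complete under polynomial-time many-one reductions (Wagner, 1987; Spakowski and Vogel, 2000; see Rothe et al., 2001, Lemma 2.1).

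**Theorem 12.** *Given $G$, a maximal clique $Q$ with $|Q|\ge2$ and a color $j$, deciding whether (3) defines a facet of $\mathcal{ECP}$ is $\Theta_2^p$-complete. It remains so when $|Q|=2$, $j=1$ and $\alpha(G)\le4$, in which case (3) is one of the edge constraints (2).*

*Proof.* If $G=K_n$, then (3) is an equation and the answer is no. Otherwise, ask for each $k$ whether a $k$-eqcol exists, and whether one exists with $C_j\cap Q\ne\varnothing$. These $2n$ nonadaptive queries determine $B$, and Theorem 7 gives membership in $\Theta_2^p$.

For hardness, let $G_1$ and $G_2$ have stability numbers $\alpha_1$ and $\alpha_2$. The reduction has three steps. The second is the usual splitting of vertices into paths.

*Step 1: a distinguished vertex.* Add two isolated vertices $o_1,o_2$ to $G_1$ and one isolated vertex to $G_2$. Join the two resulting graphs completely, and add a vertex $o$ adjacent only to $o_1$ and $o_2$. Call this graph $\Gamma_0$.

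Its largest stable set avoiding $o$ has size $\max\{\alpha_1+2,\alpha_2+1\}$. Its largest stable set containing $o$ has size $\max\{\alpha_1+1,\alpha_2+2\}$. So $o$ lies in a maximum stable set if and only if $\alpha_1\le\alpha_2$.

*Step 2: degree reduction.* Replace each vertex $v\ne o$, of degree $d_v$, by a path $v_0,v_1,\dots,v_{2d_v}$. Attach the old edges at $v$ to distinct vertices of even index. The resulting graph $\Gamma$ has maximum degree at most three, and $o$ has degree two. It is triangle-free, because the neighbors of $o$ are nonadjacent and every other vertex meets at most one old edge.

A stable set contains at most $d_v+1$ vertices of the path of $v$, with equality only if it contains all those of even index. The $d_v$ vertices of odd index meet no old edge. Hence both maxima in Step 1 increase by exactly $\sum_{v\ne o}d_v$. So $o$ lies in a maximum stable set of $\Gamma$ if and only if $\alpha_1\le\alpha_2$.

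*Step 3: the coloring instance.* Attach pendant edges until every vertex of $\Gamma$ has degree three, and let $\Lambda$ be the line graph of the result. The triangles of $\Lambda$ are exactly the sets $\delta(v)$ of the three edges at a vertex $v$ of $\Gamma$. Two of them are disjoint exactly when the corresponding vertices are nonadjacent.

Let $P$ consist of two copies of $\Lambda$ and the perfect matching between corresponding vertices. Every triangle of $P$ lies within one copy. Let $q$ be the first copy of the pendant edge at $o$. The only triangle of $P$ containing $q$ is the first copy of $\delta(o)$.

Obtain $\overline G$ from $P$ by adding a vertex $q'$ adjacent to all vertices of $P$ except $q$, and a vertex $s$ adjacent only to $q'$. Then $Q=\{q,q'\}$ is a maximal clique of $G$, and $\alpha(G)\le4$. Also, $\overline G$ has a perfect matching, so $\nu=n/2>1$. Take $j=1$. By Theorem 7, inequality (3) defines a facet if and only if $B=\varnothing$. By Proposition 8(c), only values $k<n/2$ need to be examined.

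Let $k=n/2-m$ with $m\ge1$. In a $k$-eqcol all classes have at least two vertices, so $\{s,q'\}$ is a class. It follows that all classes have size two or three, and exactly $2m$ have size three. These are disjoint triangles of $P$, and $C_1$ is one of them. Each copy of $\Lambda$ contains at most $\alpha(\Gamma)$ of them, so $m\le\alpha(\Gamma)$.

Conversely, a stable set $I$ of $\Gamma$ with $m$ vertices yields a $k$-eqcol. Its classes are both copies of $\delta(v)$ for each $v\in I$, the matching edges covering the rest of $P$, and $\{s,q'\}$.

Suppose that $o$ lies in a maximum stable set of $\Gamma$. For each $1\le m\le\alpha(\Gamma)$ we can choose $I\ni o$ and let $C_1$ be the triangle containing $q$. Hence $B=\varnothing$.

Suppose that it does not, and take $m=\alpha(\Gamma)$. Then $k\in\mathscr A$. Every $k$-eqcol has exactly $m$ triangles in each copy of $\Lambda$, and those in each copy correspond to a maximum stable set of $\Gamma$. None of them contains $q$, so $C_1\cap Q=\varnothing$ and $k\in B$.

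Thus (3) defines a facet if and only if $\alpha_1\le\alpha_2$. ∎

Unless $\mathrm{NP}=\mathrm{coNP}$, the condition $B=\varnothing$ therefore cannot be replaced by one in NP or in coNP.

For a maximal clique with at least two vertices, the dimension of the clique face is thus determined by matchings in $\overline G$ and by the set $B$, which contains no value above $\Delta+1$. Under the bounds on $n$ in Theorems 10 and 11, maximal rank inequalities and stable set facets also lift to facets. Their right-hand sides may be hard to compute for small numbers of colors, and we have not tested them in a cutting plane algorithm.

## References

Chen, R. and Zhu, H.: 2022, The complexity of recognizing facets for the knapsack polytope, arXiv:2211.03311; also *Math. Oper. Res.*, doi:10.1287/moor.2024.0481.

Edmonds, J.: 1965, Paths, trees, and flowers, *Canad. J. Math.* **17**, 449–467.

Hajnal, A. and Szemerédi, E.: 1970, Proof of a conjecture of P. Erdős, *Combinatorial Theory and Its Applications* **2**, North-Holland, 601–623.

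Méndez-Díaz, I., Nasini, G. and Severín, D.: 2008, A polyhedral approach for the graph equitable coloring problem, *VI ALIO/EURO Workshop on Applied Combinatorial Optimization*.

Méndez-Díaz, I., Nasini, G. and Severín, D.: 2011, Polyhedral results for the equitable coloring problem, arXiv:1106.3349.

Méndez-Díaz, I., Nasini, G. and Severín, D.: 2014, A polyhedral approach for the equitable coloring problem, *Discrete Appl. Math.* **164**, 413–426.

Méndez-Díaz, I. and Zabala, P.: 2006, A branch-and-cut algorithm for graph coloring, *Discrete Appl. Math.* **154**, 826–847.

Meyer, W.: 1973, Equitable coloring, *Amer. Math. Monthly* **80**, 920–922.

Padberg, M. W.: 1973, On the facial structure of set packing polyhedra, *Math. Programming* **5**, 199–215.

Papadimitriou, C. H. and Wolfe, D.: 1988, The complexity of facets resolved, *J. Comput. System Sci.* **37**, 2–13.

Papadimitriou, C. H. and Yannakakis, M.: 1984, The complexity of facets (and some facets of complexity), *J. Comput. System Sci.* **28**, 244–259.

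Qu, Y. and Lee, J.: 2024, On disjunction convex hulls by lifting, arXiv:2407.15244.

Rothe, J., Spakowski, H. and Vogel, J.: 2001, Exact complexity of the winner problem for Young elections, arXiv:cs/0112021.

Spakowski, H. and Vogel, J.: 2000, $\Theta_2^p$-completeness: a classical approach for new results, *Proceedings of FSTTCS 2000*, Lecture Notes in Computer Science **1974**, 348–360.

Vielma, J. P.: 2017, Small and strong formulations for unions of convex sets from the Cayley embedding, arXiv:1704.03954.

Wagner, K.: 1987, More complicated questions about maxima and minima, and some closures of NP, *Theoret. Comput. Sci.* **51**, 53–80.
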